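# Universal dynamics in weakly coupled networks of stable grid forming actors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid codes prescribe the behavior of single devices in order to secure networks that are not known in advance. We ask how far such prescriptions can constrain the dynamics away from the operating state. Take any smooth, phase-symmetric grid forming actor that is exponentially stable when islanded and whose static frequency droop has the synchronizing sign. Fix this actor and one type of cable. The wiring and the line lengths remain free, and lines may be arbitrarily long.

The answer depends on one number computed from the normal form, the mismatch between droop and cable. If it is non-zero, as for conventional droop on lossy lines, every smooth flow on a closed manifold occurs on an attracting manifold of an unloaded grid, up to a slowing of time and an arbitrarily small error. If it is zero, the same holds for every flow with a global cross-section, once one small power transfer is added. All these grids also have an exponentially stable operating state with arbitrarily small angles. Thus no such actor rules out chaotic attractors on all networks, and six or seven copies can already lose synchrony permanently.

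## Introduction

A power grid has to return to synchrony after a disturbance without central coordination. In grids dominated by inverters this task falls to controllers that are designed and certified one at a time. It is therefore important to know which collective properties can be guaranteed by a requirement on the individual device.

Kogler, Plietzsch, Schultz and Hellmann [1] made it possible to ask this question for all technologies at once. They described grid forming actors by a few structural assumptions, chiefly symmetry under phase shifts, derived a normal form, and proposed to use it as a specification for future designs. For small perturbations this program has been successful. There are now device-level stability conditions for broad classes of networks [2, 3], and proposals to base grid codes on such conditions [4].

Much less is known for large perturbations. Dispatchable virtual oscillator control synchronizes from almost every initial state, provided that the voltage gain and the loading are small compared with the algebraic connectivity of the whole network [5, 6]. For particular models one knows that losses obstruct energy functions [7], and that chaos [8, 9], solitary states [10] and stable loop flows [11, 12] occur. These results leave open whether a better controller could avoid such behavior on every network.

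We show that none can, among smooth phase-symmetric actors that are exponentially stable when islanded and have a synchronizing droop. With suitable wiring and sufficiently long lines, copies of any such actor approximately reproduce a prescribed flow on an attracting manifold, next to a stable operating state. If the droop is not matched to the cable, the flow is arbitrary and no load is needed. If it is matched, the flow must have a global cross-section and one small power transfer is used. We give actors showing that the restrictions in the matched case, and the assumption of exponential stability, cannot be dropped.

Universality theorems are known for competing species [13], neural networks [14] and potential wells [15]. There the nonlinearity, or a matrix of directed and signed couplings, is chosen to fit the target. Here the device is given and the couplings are passive reciprocal lines. The main new step is to turn loop flows into components with arbitrary one-way couplings. We combine it with several known ideas: collective phase reduction [16], cancellation of couplings on twisted rings [17], a fast hidden layer [14], differentiation with respect to weights [18], and Tao's use of the Nash embedding theorem [15].

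## Results

### A. Modeling grids of a fixed technology

We write $i$ for the imaginary unit, $j$ for currents and a bar for complex conjugation. Smooth means $C^\infty$. A closed manifold is compact and has no boundary.

#### 1. Node model

An actor sets a voltage $u=e^{\sigma+i\phi}$ and measures its power output $p+iq=u\bar j$. By [1], a balanced, decentralized, smooth and phase-symmetric actor can be written in terms of $\phi$ and phase-invariant variables $x=(\sigma,\xi)$, where $\xi$ collects any finite number of internal states.

**Assumption 1 (Symmetric actor).** The actor obeys
$$\dot x=f(x,p,q),\qquad \dot\phi=\omega(x,p,q),\tag{1}$$
with smooth $f$ and $\omega$.

A grid forming device should hold a voltage when nothing is connected to it.

**Assumption 2 (Stable islanded operation).** For $p=q=0$ the equation for $x$ has an equilibrium at which all eigenvalues of $J=\partial_xf$ have negative real part.

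We choose units and a rotating frame so that this equilibrium is $x=0$ and $\omega(0,0,0)=0$. Only a neighborhood of this point is used, so limiters that are inactive there play no role. A small constant output shifts the steady frequency by $-D_pp-D_qq$ to first order, where
$$(D_p,D_q)=\partial_x\omega\,J^{-1}\partial_{(p,q)}f-\partial_{(p,q)}\omega .\tag{2}$$
These static droops are determined by the normal form of [1] at zero power.

#### 2. Networked model

We place $N$ copies of the actor on a connected graph with weights $a_{nm}=a_{mn}\ge0$. All lines are made of one cable, so their admittances are $\epsilon a_{nm}(g-ib)$ with fixed $g,b\ge0$. Small $\epsilon>0$ means long lines. The power outputs are
$$p_n+iq_n=\epsilon(g+ib)\sum_m a_{nm}u_n(\bar u_n-\bar u_m)-\epsilon\nu_ns_0 .\tag{3}$$
The last term is a constant-power feed-in or load. The grid is *unloaded* if all $\nu_n=0$. It carries a *single transfer* if exactly two $\nu_n$ are non-zero and their sum is zero. Line dynamics is treated in Appendix A.

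Two actors joined by a long line should pull each other into phase.

**Assumption 3 (Synchronizing droop).** $D_pb-D_qg>0$.

Rescaling $\epsilon$, we normalize this number to one. We fix any complex $s_0$ with $D_p\operatorname{Re}s_0+D_q\operatorname{Im}s_0=1$. If $D_p\neq0$, it can be pure active power. The *mismatch* between actor and cable is
$$\lambda=\frac{D_pg+D_qb}{D_pb-D_qg}.\tag{4}$$
For conventional droop $D_q=0$, and $\lambda$ is the ratio $R/X$ of the cable. The droop adapted to the line in [1] has $\lambda=0$ when the frequency does not respond to the voltage amplitude.

All systems are considered modulo the common phase shift, so that synchronous states are equilibria. A *$\delta$-flat operating state* is an exponentially stable synchronous state with $|\sigma_n|<\delta$ and $|\phi_n-\phi_m|<\delta$ for all $n,m$.

### B. Universality of the network dynamics

Let $\mathcal X$ be a smooth vector field on a closed manifold $Q$. A vector field $V$ *contains $\mathcal X$ to accuracy $(r,\eta)$* if there are a constant $T>0$ and a $C^{r+1}$ embedding $\iota$ of $Q$ into the state space of $V$, such that $\iota(Q)$ is invariant and asymptotically stable and
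$$\|T\,\iota^*V-\mathcal X\|_{C^r}<\eta .$$
Here $\iota^*V$ is the restriction of $V$ to $\iota(Q)$, read as a field on $Q$.

A family of systems *realizes* $\mathcal X$ if for all $r\ge1$ and $\eta>0$ some member contains $\mathcal X$ to accuracy $(r,\eta)$, and so does every vector field sufficiently $C^{r'}$-close to that member, for some finite $r'$. Realized behavior thus lasts for all time, attracts an open set of states, and survives small errors in the lines and devices.

#### 1. Derivation

We pass through a chain of model classes, each of which realizes the next. The following lemma collects standard invariant manifold theory and is justified in *Materials and Methods*.

**Lemma 1.**

(i) Suppose a family realizes every member of a second family of fields on closed manifolds. Then it realizes everything that the second family realizes. It also realizes any smooth field that is, for every $r$, a $C^r$ limit of fields it realizes.

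(ii) Let $V_\mu=V_0+\mu V_1+O(\mu^2)$ be a smooth family. Let $V_0$ vanish on a closed manifold $\mathcal T$, along which all but $\dim\mathcal T$ eigenvalues of $DV_0$ have negative real part. Let $\Pi$ be the projection onto the tangent spaces of $\mathcal T$ along the range of $DV_0$. Then the fields $V_\mu$, along any sequence $\mu\downarrow0$, realize $\Pi V_1|_{\mathcal T}$.

*From actors to phases.* For long lines, the phase symmetry forces a Kuramoto–Sakaguchi model [19], whatever the internal design of the actor:
$$\dot\phi_n=\nu_n-\sum_m a_{nm}\Gamma(\phi_n-\phi_m),\qquad \Gamma(s)=\sin s+\lambda(1-\cos s).\tag{5}$$
We call (5) a *phase network* and use the terms of Section A for it as well.

**Lemma 2.** If (5) has a $\delta$-flat operating state, so does the grid (1), (3) for all small $\epsilon$, and these grids realize (5).

*Proof.* At $\epsilon=0$ the set $x_1=\dots=x_N=0$ is a torus of equilibria, with normal eigenvalues those of $J$. At each node, $\Pi$ sends a velocity $(\dot x,\dot\phi)$ to $\dot\phi-\partial_x\omega J^{-1}\dot x$. By (2), the projected first-order field is $-(D_pp_n+D_qq_n)/\epsilon$. On the torus, a line with phase difference $s$ contributes
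$$\epsilon a_{nm}\,[\,g(1-\cos s)+b\sin s\,]\quad\text{and}\quad \epsilon a_{nm}\,[\,b(1-\cos s)-g\sin s\,]$$
to $p_n$ and $q_n$. This gives (5), and Lemma 1(ii) applies. An exponentially stable equilibrium of (5) persists on the invariant torus, which lies within $O(\epsilon)$ of $x=0$. Its normal eigenvalues stay close to those of $J$. ∎

Every unloaded phase network has a $\delta$-flat operating state: at equal phases its Jacobian is minus the graph Laplacian.

*From phases to blocks.* A *block* is an unloaded phase network together with a solution $\phi_n=\chi_n+\Omega_0t$ such that $\Gamma'(\chi_n-\chi_m)>0$ for both orientations of every line. A single node is a block with $\Omega_0=0$.

The Jacobian of a block is irreducible, has non-negative off-diagonal entries and has zero row sums. By the Perron–Frobenius theorem, zero is a simple eigenvalue and all others have negative real part. The left null vector $w$ is positive, and we normalize it by $\sum w_n=1$.

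Take blocks $A,B,\dots$ with the same $\Omega_0$. Multiply the weights inside $A$ by $1+\mu\kappa_A$, add lines of weight $\mu c_{nm}$ between different blocks, and add feed-ins $\mu\nu_n$. At $\mu=0$ the states $\phi_n=\chi_n+\psi_A$, $n\in A$, form a torus of equilibria modulo the common shift. The projection $\Pi$ averages velocities over each block with weights $w_n$. Put $z_A=e^{i\psi_A}$ and note that $-\Gamma(s)=-\lambda+\operatorname{Im}[(1+i\lambda)e^{-is}]$. By Lemma 1(ii), these networks realize
$$\dot\psi_A=\kappa_A\Omega_0+\sum_{n\in A}w_n\Big(\nu_n-\lambda\sum_mc_{nm}\Big)+\operatorname{Im}\Big(\bar z_A\sum_{B\ne A}K_{AB}z_B\Big),\tag{6}$$
where
$$K_{AB}=(1+i\lambda)\sum_{n\in A,\;m\in B}w_n\,c_{nm}\,e^{i(\chi_m-\chi_n)} .\tag{7}$$
If the offsets $\chi_n$ wind around the circle, positive weights $c_{nm}$ produce complex couplings. If in addition the $w_n$ differ within a block, the couplings can be made one-way.

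We also need an approximation result, proved in Appendix B. For $\zeta\in\mathbb C^d$ with $\sum_k|\zeta_k|<1$, define on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ the nowhere vanishing function
$$F_\zeta(\theta)=1+\sum_{k=1}^d\zeta_ke^{i\theta_k}.$$

**Lemma 3.** For every $r$:

(i) Complex linear combinations of the functions $F_\zeta/|F_\zeta|$ are dense in $C^r(\mathbb T^d,\mathbb C)$.

(ii) Positive linear combinations of the functions $|F_\zeta|$, plus real constants, are dense in $C^r(\mathbb T^d,\mathbb R)$.

*Mismatched droop.* For $\lambda\ne0$ a loop flow shifts the frequency of its ring. Nodes attached to the ring must then exchange power with it, and this makes the $w_n$ unequal.

**Lemma 4.** If $\lambda\ne0$, unloaded phase networks realize every smooth vector field $\mathcal Y$ on $\mathbb T^d$.

*Proof.* We first build one block. Let $M\ge8$ be a multiple of four and put $\Delta=\operatorname{sign}(\lambda)\,2\pi/M$. Take $M$ so large that $\lambda\tan\Delta<1$. Form a ring of $M$ nodes with unit weights, and attach one leaf to each ring node with weight $a_0=\lambda\tan(\Delta/2)>0$. Give ring node $k$ the offset $k\Delta$ and its leaf the offset $(k+1)\Delta$.

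The leaves have frequency $-a_0\Gamma(\Delta)$. The ring nodes have frequency $-2\lambda(1-\cos\Delta)-a_0\Gamma(-\Delta)$. These agree because $a_0\sin\Delta=\lambda(1-\cos\Delta)$. Their common value $\Omega_0$ is non-zero, since $\Gamma(\Delta)$ has the sign of $\lambda$. Also $\Gamma'(\pm\Delta)=\cos\Delta\pm\lambda\sin\Delta>0$, so we have a block.

By rotational symmetry $w$ takes one value $w_{\rm r}$ on the ring and one value $w_{\rm l}$ on the leaves. The column of the Jacobian belonging to a leaf gives $w_{\rm r}\Gamma'(-\Delta)=w_{\rm l}\Gamma'(\Delta)$. Hence
$$\frac{w_{\rm l}}{w_{\rm r}}=\frac{1-\lambda\tan\Delta}{1+\lambda\tan\Delta}\in(0,1).$$

Next, take two copies $A,B$. Join one ring node of $A$ to the four leaves of $B$ for which $e^{i(\chi_m-\chi_n)}=1,i,-1,-i$. With positive weights on these four lines, $\sum c_{nm}e^{i(\chi_m-\chi_n)}$ can be any complex number $H$. In the same way, four lines from one leaf of $A$ to the ring of $B$ give any $H'$. By (7),
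$$K_{AB}=(1+i\lambda)(w_{\rm r}H+w_{\rm l}H'),\qquad K_{BA}=(1+i\lambda)\,\overline{(w_{\rm l}H+w_{\rm r}H')}.$$
Since $w_{\rm r}^2\ne w_{\rm l}^2$, the pair $(K_{AB},K_{BA})$ is arbitrary in $\mathbb C^2$. We do this for each pair among any number of blocks. As $\Omega_0\ne0$, the $\kappa_A$ can cancel the constant terms in (6). Unloaded phase networks therefore realize
$$\dot\psi_A=\operatorname{Im}\Big(\bar z_A\sum_{B\neq A}K_{AB}z_B\Big)\tag{8}$$
for every complex matrix $K$.

Finally we choose $K$. Use a reference block $0$, visible blocks $k=1,\dots,d$ and finitely many hidden blocks $h$, with
$$\dot\psi_0=0,\qquad \dot\psi_h=\operatorname{Im}\Big[\bar z_h\Big(z_0+\sum_k\zeta_{hk}z_k\Big)\Big],\qquad \dot\psi_k=\mu'\operatorname{Im}\Big(\bar z_k\sum_h\beta_{kh}z_h\Big).$$
Put $\theta_k=\psi_k-\psi_0$. At $\mu'=0$ the states $z_h=z_0F_{\zeta_h}/|F_{\zeta_h}|$ form a $d$-torus of equilibria with normal eigenvalues $-|F_{\zeta_h}|$. The range of the linearization consists of the hidden directions. By Lemma 1(ii), the systems (8) realize
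$$\dot\theta_k=\operatorname{Im}\Big(e^{-i\theta_k}\sum_h\beta_{kh}\frac{F_{\zeta_h}}{|F_{\zeta_h}|}\Big).$$
By Lemma 3(i) the sum can approximate $ie^{i\theta_k}\mathcal Y_k(\theta)$ in $C^r$, for each $k$. Lemma 1(i) completes the proof. ∎

*Matched droop.* For $\lambda=0$, equation (5) is locally a gradient flow. We equip $\mathbb T^d$ with the flat metric
$$|v|^2=\sum_kv_k^2-\frac1{d+1}\Big(\sum_kv_k\Big)^2,\tag{9}$$
which is the Euclidean metric of $d+1$ phases modulo their common shift. The gradient of a function $W$ then has components $\partial_kW+\sum_l\partial_lW$.

**Lemma 5.** If $\lambda=0$, phase networks with a single transfer and a $\delta$-flat operating state realize $\nabla(W+P\theta_1)$, for every smooth $W:\mathbb T^d\to\mathbb R$ and all $P,\delta>0$.

*Proof.* A ring of $M\ge8$ nodes with unit weights and offsets $2\pi k/M$ is a block with $\Omega_0=0$ and $w_n=1/M$. Let $M$ be a multiple of four. Take rings $A=0,\dots,d$ and finitely many single nodes $h$, at least one. Four lines from $h$ to $A$ with positive weights give any $K_{hA}$, and then $K_{Ah}=\bar K_{hA}/M$. Choose $K_{h0}=\beta_h>0$ and $K_{hk}=\beta_h\zeta_{hk}$.

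Put $\nu=P$ at a node $n_1$ of ring $1$ and $\nu=-P$ at a node $n_0$ of ring $0$. Join $n_1$ both to $n_0$ and to the node opposite $n_0$, with equal weights $c_{nm}=\Theta$. These two lines cancel in (7), but they carry the transfer when all phases are nearly equal. By Appendix C, for large $\Theta$ the network has a $\delta$-flat operating state for all $\mu\le1$.

With $\theta_k=\psi_k-\psi_0$, equation (6) becomes
$$\dot\psi_h=\frac{\partial\Psi}{\partial\psi_h},\qquad \dot\psi_A=\frac1M\frac{\partial\Psi}{\partial\psi_A},\qquad \Psi=P\theta_1+\sum_h\beta_h\operatorname{Re}\big(\bar z_hz_0F_{\zeta_h}(\theta)\big).$$
Each of these systems is realized by choosing first $\Theta$ and then $\mu$.

Now apply Lemma 1(ii) with small parameter $1/M$. The hidden phases sit at the non-degenerate maximum $z_h=z_0F_{\zeta_h}/|F_{\zeta_h}|$ of $\Psi$. As this is a critical point, it may be substituted before differentiating with respect to $\psi_A$. The realized field is thus
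$$\nabla\Big(P\theta_1+\sum_h\beta_h|F_{\zeta_h}|\Big).$$
Lemmas 3(ii) and 1(i) complete the proof. ∎

#### Universality theorem

A field $\mathcal X$ on $Q$ has a *global cross-section* if there is a smooth map $\alpha:Q\to\mathbb R/2\pi\mathbb Z$ with $d\alpha(\mathcal X)>0$ everywhere. The suspension of any diffeomorphism of a closed manifold has this property.

**Theorem.** Fix an actor and a cable satisfying Assumptions 1–3, and let $\delta>0$. Let $\mathcal X$ be a smooth vector field on a closed manifold.

**(a)** If $\lambda\ne0$, then $\mathcal X$ is realized by unloaded grids that have a $\delta$-flat operating state.

**(b)** If $\lambda=0$ and $\mathcal X$ has a global cross-section, then $\mathcal X$ is realized by grids that carry a single transfer and have a $\delta$-flat operating state.

The total line admittance at each node, and the transferred power, can be taken arbitrarily small.

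*Proof.* By Lemmas 1, 2, 4 and 5, it suffices to realize $\mathcal X$ by the torus fields of Lemma 4 or Lemma 5. The last sentence of the theorem holds because $\epsilon$ is chosen last.

(a) Embed $Q$ in a small ball of some $\mathbb T^d$ and extend $\mathcal X$ to a smooth field $\mathcal Y$. Let $\varrho$ be a smooth function that equals the squared distance to $Q$ near $Q$. The field $\mathcal Y-L\nabla\varrho$ equals $\mathcal X$ on $Q$ and contracts normal directions at rate $2L-O(1)$. For any $r$ and large $L$, the manifold $Q$ is therefore $(r+1)$-normally attracting. By the persistence theorem (P) in *Materials and Methods*, these fields realize $\mathcal X$.

(b) Choose a Riemannian metric $G$ on $Q$ in which $\mathcal X$ is orthogonal to $\ker d\alpha$ and has squared length $d\alpha(\mathcal X)$. Then $G(\mathcal X,\cdot)=d\alpha$. Let $d-2$ be the dimension required by Nash's theorem (N), which depends only on $\dim Q$. For large $P$ the form
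$$PG-\tfrac d{d+1}\,d\alpha^2$$
is a Riemannian metric. Let $E$ embed it isometrically in a small ball of the hyperplane $\theta_2+\dots+\theta_d=0$ of $\mathbb R^{d-1}$.

The map $\iota=(\alpha,E)$ embeds $Q$ in $\mathbb T^d$ and pulls the metric (9) back to $PG$. Along $\iota(Q)$ consider the covector field
$$\langle\iota_*\mathcal X,\cdot\,\rangle-P\,d\theta_1 .$$
On vectors tangent to $\iota(Q)$ it equals $PG(\mathcal X,\cdot)-P\,d\alpha=0$. It is therefore the differential, along $\iota(Q)$, of a smooth function $W_0$ vanishing there. Such a function is obtained by extending linearly on the fibers of a tubular neighborhood and cutting off.

Thus $\nabla(W_0+P\theta_1)=\iota_*\mathcal X$ on $\iota(Q)$. With $\varrho$ defined for $\iota(Q)$ as in (a), the fields $\nabla(W_0-L\varrho+P\theta_1)$ realize $\mathcal X$. ∎

#### 2. Interpretation

The suspension of a hyperbolic automorphism of $\mathbb T^2$ is a transitive Anosov flow of positive topological entropy, and so is every $C^1$-close flow [20]. It has a global cross-section, so the theorem applies whatever the mismatch.

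**Corollary 1.** For every actor and cable satisfying Assumptions 1–3 and every $\delta>0$, some grid has both a $\delta$-flat operating state and a uniformly hyperbolic chaotic attractor. It is unloaded if $\lambda\ne0$ and carries a single transfer if $\lambda=0$.

No requirement on such an actor can therefore guarantee almost global synchronization, or even convergence to some steady state, on all networks with a feasible light load. If two cables with different $R/X$ satisfy Assumption 3, at most one is matched, and the guarantee already fails without load.

The devices need not be weakly connected to their neighbors. Take any grid of smooth symmetric actors, possibly heterogeneous, loaded and strongly coupled, with an exponentially stable synchronous state. Seen from one of its nodes, it is itself an actor satisfying Assumptions 1 and 2, with all other phase-invariant variables included in $\xi$. If Assumption 3 holds at that node, the theorem applies to copies of the whole grid joined by long tie lines. At the operating state each device then sees local conditions arbitrarily close to those of the original grid. Tuning devices to their local connections, with a margin, does not remove the obstruction.

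Part (a) also makes technologies interchangeable. Any compact part of the state space of any grid lies in a closed manifold, to which the vector field extends. Its dynamics can thus be reproduced, slowly and approximately, by copies of any one mismatched actor, for instance a normal form without internal variables.

### C. Relation to other models

#### 1. Examples

The networks in the theorem may be large, but permanent loss of synchrony needs only a few nodes. Both examples carry over to the full grid by Lemma 2.

**Example 1 (Six actors, $\lambda\ne0$).** Take a pentagon with unit weights and phase step $\Delta=2\pi/5$. It rotates at frequency $-2\lambda(1-\cos\Delta)\ne0$. Its Jacobian is circulant, and the eigenvalues have real parts $-2\cos\Delta\,(1-\cos k\Delta)$, which are negative for $k=1,\dots,4$. Together with a sixth, disconnected node, this is an exponentially stable periodic orbit modulo the common shift. It persists when that node is attached by a weak line. The unloaded network then slips poles forever, although its in-phase state is stable.

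**Example 2 (Seven actors, $\lambda=0$).** Take a hexagon with unit weights and phase step $\pi/3$, which is a block. Join a seventh node to two opposite corners with weights $\mu\Theta$, and transfer $\mu P$ from it to one of them. For large $\Theta$ there is a $\delta$-flat operating state by Appendix C. In (7) the two lines cancel, so by (6) the seventh node drifts against the hexagon at rate $7P/6$. For small $\mu$ this gives an exponentially stable periodic orbit.

#### 2. Role of the assumptions

The first statement shows that part (b) needs both the transfer and a restriction on the flow. Scale the cable so that $g^2+b^2=1$, put $s_0=b-ig$, and consider the normal form
$$\dot\sigma=1-e^{2\sigma}-(gp+bq),\qquad \dot\phi=-(bp-gq).\tag{10}$$

**Proposition 1.** The actor (10) satisfies Assumptions 1–3 with $\lambda=0$. On every unloaded grid, all trajectories approach the set of synchronous states. With a single transfer, the flow on every smooth closed invariant manifold without equilibria has a global cross-section.

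The second shows that Assumption 2 cannot be weakened to allow a zero eigenvalue. We give the virtual oscillator of [5] a voltage gain that is used up by its own action:
$$\dot u=-e^{i\pi/4}j+v,\qquad v=\xi(1-|u|^2)u,\qquad \dot\xi=-|v|^2,\qquad \xi(0)>0.\tag{11}$$
Its islanded states have $J=\operatorname{diag}(-2\xi,0)$. The gain never recovers, so this is not a practical design.

**Proposition 2.** On every unloaded connected network of actors (11), with static lines of arbitrary non-negative resistances and reactances, every trajectory satisfies $u_n-u_m\to0$ for all $n,m$. The common amplitude tends to $0$ or $1$.

The third concerns long lines. Without them we do not obtain universality, but almost global synchronization still fails.

**Proposition 3.** Let Assumptions 1–3 hold and fix $y=\epsilon(g-ib)$, with $\epsilon$ not necessarily small. Suppose the in-phase state of two actors joined by a line of admittance $cy$ is exponentially stable for all $0<c\le2$. Then every sufficiently long unloaded ring with line admittances $y$ has an exponentially stable synchronous state of winding number one.

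The proofs are in Appendix D.

### D. Probabilistic stability

Large perturbations are often assessed by the probability of returning to synchrony [1, 21]. We consider actors that start in their islanded states, with independent uniform phases, and are then connected.

**Corollary 2.** Under Assumptions 1–3, for each $\delta>0$ there are $c>0$ and arbitrarily large grids with a $\delta$-flat operating state that converge to a synchronous state with probability at most $e^{-cN}$. They are unloaded if $\lambda\ne0$.

*Proof.* We may take $\delta$ small. Start from the phase network of Example 1 or 2. Its periodic orbit has a compact neighborhood $\mathcal U$ in which the vector field has no zero, and on whose boundary it points strictly inward. Both properties survive small time-dependent perturbations. Let $\gamma>0$ be the normalized volume of $\mathcal U$.

Chain $k$ copies by sufficiently weak lines between corresponding nodes. Putting all copies in the same operating state gives a synchronous state of the chain. It is exponentially stable because $\Gamma'>0$ on all lines. Pass to the grid with $\epsilon$ small.

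Starting from $x_n=0$, Assumption 2 gives $x_n=O(\epsilon)$ for all positive times. Hence the corrected phases $\phi_n-\partial_x\omega J^{-1}x_n$ obey (5) in the time $\epsilon t$, with an error that is uniformly $O(\epsilon)$. A copy that starts in $\mathcal U$ therefore stays there and never comes to rest. The probability that no copy starts in $\mathcal U$ is $(1-\gamma)^k$. ∎

## Discussion

For actors satisfying Assumptions 1–3, the small-signal and the global problem have different answers. Local conditions can secure the operating state [2, 3]. No condition on the device confines the other attractors of all grids built from it. Matching the droop to the cable can yield an energy function, but one small transfer is enough to admit every return map. A global guarantee must therefore also restrict the network, as the connectivity condition of [5, 6] does, or leave the assumed class of actors.

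These are worst-case statements. The networks are meshed, built for the purpose, and contain lines of very different lengths. Their attractors carry loop flows and evolve slowly. We give no bound on the size needed for a prescribed flow, and make no claim that existing grids have such attractors.

The proof uses cycles in an essential way, and it remains open which dynamics are possible on radial networks. It is also open whether an adaptive gain like that of (11) can be made to work in loaded grids under recurring disturbances.

## Materials and Methods

A closed invariant manifold is *$k$-normally attracting* if the linearized flow contracts normal directions exponentially, at a rate more than $k$ times any tangential rate of contraction or expansion. We use three published theorems.

**(P) Persistence** [22, 23]. If a $C^k$ vector field has a $k$-normally attracting closed $C^k$ manifold, then every sufficiently $C^k$-close field has one too. It is asymptotically stable, and tends to the original manifold in $C^k$ as the perturbation vanishes.

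**(S) Slow manifolds** [24, Theorem 9.1]. In the setting of Lemma 1(ii), for every finite $k$ and small $\mu$ there are embeddings $\iota_\mu$ of $\mathcal T$ with $V_\mu$-invariant images. They are jointly $C^k$ in the point and $\mu$, and $\iota_0$ is the inclusion. The field $\iota_\mu^*V_\mu$ vanishes at $\mu=0$, where its $\mu$-derivative is $\Pi V_1$.

**(N) Isometric embedding** [25]. Every closed smooth Riemannian manifold of dimension $n$ embeds smoothly and isometrically in an arbitrarily small ball of $\mathbb R^{n(3n+11)/2}$.

*Proof of Lemma 1.* For (ii), statement (S) with large $k$ gives $\mu^{-1}\iota_\mu^*V_\mu\to\Pi V_1$ in $C^r$. For small $\mu>0$ the image is $(r+1)$-normally attracting. Statement (P) then gives asymptotic stability and persistence under $C^{r+1}$-small changes.

For (i), choose $\mathcal Y$ in the second family such that every field within $\eta'$ of it in $C^{r'}$ contains $\mathcal X$ to accuracy $(r,\eta)$. We may take $r'\ge r$. Choose $V$ in the first family that contains $\mathcal Y$ to accuracy $(r',\eta')$, together with all nearby fields. For any such field, compose the two embeddings and multiply the two time factors. The image is asymptotically stable, because an attractor within an attractor is an attractor [26]. The statement about limits follows from the triangle inequality. ∎

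## Appendix A: Line dynamics

Let the cable have resistance $R>0$, inductance $\ell>0$ and reactance $X$, with $g-ib=(R+iX)^{-1}$. Write a line current as $\epsilon a_{nm}\hat j_{nm}$. In the rotating frame,
$$\ell\,\frac{d\hat j_{nm}}{dt}=-(R+iX)\hat j_{nm}+u_n-u_m .$$
At $\epsilon=0$ these variables are driven by the actors and do not act back on them. They add normal eigenvalues with real part $-R/\ell$ and leave the phase components of $\Pi V_1$ unchanged. Lemma 2 and the theorem therefore also hold with these dynamic lines.

## Appendix B: Proof of Lemma 3

The functions in question are $F_\zeta^{1/2}\bar F_\zeta^{\,s}$, with $s=-\frac12$ in (i) and $s=\frac12$ in (ii). They depend smoothly on $\zeta$ as elements of $C^r$. Their closed complex span therefore contains their derivatives with respect to $\zeta$ and $\bar\zeta$.

For multi-indices $\mathbf k,\mathbf l$, the derivative $\partial_\zeta^{\mathbf k}\partial_{\bar\zeta}^{\mathbf l}$ at $\zeta=0$ is
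$$\prod_{n=0}^{|\mathbf k|-1}\big(\tfrac12-n\big)\prod_{n=0}^{|\mathbf l|-1}(s-n)\;e^{i(\mathbf k-\mathbf l)\cdot\theta}.$$
No factor vanishes. The closed span thus contains all trigonometric polynomials, which are dense in $C^r$. This proves (i). Taking real parts shows that the real span of the $|F_\zeta|$ is dense in $C^r(\mathbb T^d,\mathbb R)$.

For (ii) it remains to approximate $-|F_\zeta|$. Every translate of $|F_\zeta|$ is again of this form. Sum the translates over all points of $\mathbb T^d$ whose coordinates are multiples of $2\pi/L$. This multiplies the Fourier coefficients with index in $L\mathbb Z^d$ by $L^d$ and removes all others.

The coefficients of $|F_\zeta|$ decay faster than any power, so the sum is a constant plus an error tending to zero in $C^r$ as $L\to\infty$. Up to that constant and error, $-|F_\zeta|$ is the sum of the non-trivial translates. ∎

## Appendix C: Operating state with a single transfer

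Let $\lambda=0$. In Lemma 5 and Example 2, divide all weights and feed-ins by $\mu\le1$. We obtain a fixed connected graph whose weights are bounded below independently of $\mu$ and of $\Theta\ge1$. It carries a transfer $P$ between the ends of a line of weight $\Theta$.

Choose an even $C^2$ function $\Phi$ with $\Phi(s)=1-\cos s$ for $|s|\le1$ and $\Phi''\ge\frac12$ everywhere. The function
$$\sum_{\{n,m\}}a_{nm}\Phi(\phi_n-\phi_m)-P(\phi_{n_1}-\phi_{n_0})$$
has a minimizer on $\mathbb R^N$ modulo shifts. At the minimizer put $\mathcal E=\sum_{\{n,m\}}a_{nm}(\phi_n-\phi_m)^2$. Multiplying the stationarity conditions by $\phi_n$ and summing gives
$$\tfrac12\mathcal E\le P(\phi_{n_1}-\phi_{n_0})\le P\sqrt{\mathcal E/\Theta}.$$
Thus $\mathcal E\le4P^2/\Theta$. For large $\Theta$ all phase differences are below $\min(\delta,1)$, so the minimizer is an equilibrium of (5). Its Jacobian is minus a connected Laplacian with positive weights, which gives exponential stability.

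## Appendix D: Proofs of the propositions

*Proposition 1.* Here $J=-2$ and $(D_p,D_q)=(b,-g)$. Multiplying (3) by $b+ig$ shows that the grid is the negative gradient flow, in the variables $(\sigma_n,\phi_n)$, of
$$U=\frac\epsilon2\sum_{\{n,m\}}a_{nm}|u_n-u_m|^2+\sum_n\Big(\tfrac12e^{2\sigma_n}-\sigma_n-\epsilon\nu_n\phi_n\Big).$$
Without load, $U$ is single-valued with compact sublevel sets, and LaSalle's principle applies. With a single transfer $\pm P$, $P>0$, the function $\alpha=-U/(\epsilon P)$ is shift-invariant and well defined modulo $2\pi$. Its time derivative is $|\nabla U|^2/(\epsilon P)$, which is positive away from equilibria. ∎

*Proposition 2.* The gains stay positive, so $\int|v_n|^2dt\le\xi_n(0)$. The voltages thus solve a linear equation with square-integrable forcing, and solutions exist for all positive times.

Let $\hat u$ be the mean voltage and $e_n=u_n-\hat u$. Every line admittance $y$ satisfies $\operatorname{Re}(e^{i\pi/4}y)>0$. Hence $\frac d{dt}\|e\|^2\le-c\|e\|^2+C\|v\|^2$ for some $c,C>0$, and $e\to0$.

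The currents sum to zero, so $\hat u$ moves with the mean of the $v_n$. If $|\hat u|>1+\sup_t\|e\|$, each $v_n$ decreases $|\hat u|$. The voltages are therefore bounded. Then $\frac d{dt}\xi_n^{-1}$ is bounded, and the time $\tau=\int\frac1N\sum_n\xi_n\,dt$ diverges. In this time
$$\frac{d\hat u}{d\tau}=(1-|\hat u|^2)\hat u+o(1),$$
so $|\hat u|$ tends to $0$ or $1$. ∎

*Proposition 3.* This is the classical long-wave argument for wave trains. A state with phase step $\Delta$ and equal $x_n$ has $p+iq=2\bar ye^{2\sigma}(1-\cos\Delta)$ at every node. It exists for small $\Delta$ by the implicit function theorem. A Fourier transform splits its Jacobian into matrices $\mathcal J(\Delta,k)$, smooth in $\Delta$ and the wave number $k\in[-\pi,\pi]$.

The matrix $\mathcal J(0,k)$ is that of the antisymmetric mode of two actors joined by the admittance $(1-\cos k)y$. By hypothesis it is stable for $k\ne0$. By compactness, $\mathcal J(\Delta,k)$ is stable outside any fixed neighborhood of $k=0$ once $\Delta$ is small.

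Near $(0,0)$ all eigenvalues are close to those of $J$, except for one simple eigenvalue $s(\Delta,k)$. Phase symmetry gives $s(\Delta,0)=0$, and reality gives $s(\Delta,-k)=\overline{s(\Delta,k)}$. Hence $\operatorname{Re}s=-k^2S(\Delta,k)$ with $S$ continuous. The computation in Lemma 2 gives $s(0,k)=-\epsilon k^2+O(k^4)$, so $S>0$ near $(0,0)$. For $\Delta=2\pi/N$ and large $N$, every eigenvalue except that of the common shift thus has negative real part. ∎
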